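# Critical Variance Ratios for Improving Equal Allocation in Fixed Budget Ranking and Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a sequential Ranking and Selection algorithm can outperform equal allocation on every problem instance at a finite budget, given $K$ normal designs with unknown and unequal variances. The answer depends on a bound $\rho$ on the ratio of the largest variance to the smallest. For the probability of false selection (PFS), the critical value of $\rho$ has order $K$. If $\rho\ge 4(K-1)$, no algorithm improves on equal allocation at any budget. If $\rho\le c_0K$, with $c_0$ an absolute constant, an explicit two-phase algorithm uses fewer runs and has a strictly smaller PFS on every instance, once the budget passes a level that does not depend on the instance. For simultaneous improvement under all monotone losses, the critical value has order $\sqrt K$. Neither threshold is visible in the large deviations rates of instances with a unique best design.

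## 1 Introduction

Simulation is often used to choose the best of finitely many system designs, a task known as Ranking and Selection (R&S). Fixed confidence procedures [1, 2] sample enough to meet a prescribed accuracy. Fixed budget procedures try to make the best use of a given number of runs. The simplest fixed budget procedure is equal allocation (EA), and sequential methods such as Optimal Computing Budget Allocation (OCBA) [3] and Successive Rejects [4] are meant to improve on it.

Wu and Zhou [5] showed that such an improvement cannot be taken for granted. With estimated variances and a constant initial sample size, the probability of false selection (PFS) of OCBA decays at most polynomially, so EA eventually overtakes it. They restored exponential decay by enlarging the initial sample. For two designs, they also identified EA as the most robust static allocation. This raises the question of whether any algorithm that does not know the variances can be guaranteed to beat EA.

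Later work has mainly compared large deviations (LD) rates. Li and Wan [6] proved that, with unknown variances, every consistent algorithm tracking the optimal static allocation of [7] has rate zero. Degenne [8] and Goldberger [9] showed that the optimal static rate cannot be attained on all instances at once. Qin [10] asked whether the rate of EA can at least be uniformly improved. It cannot for two Bernoulli designs [11].

The work closest to ours is that of Imbens, Qin and Wager [12], who improve the rate of EA by batched elimination for three or more normal designs with a common variance. A better rate gives an advantage beyond a budget that depends on the unknown means, but it gives no guarantee at a fixed budget. Exact guarantees are classical for Bernoulli samples, where one can stop once the winner is determined [13]. That device is unavailable for normal samples.

This paper makes the finite-budget comparison with unknown, unequal variances whose ratios are at most $\rho$. Our contributions are as follows.

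1. If $\rho\ge4(K-1)$, an algorithm whose PFS never exceeds that of EA must make the same selection as EA. This holds at every budget.
2. If $\rho\le c_0K$, a new two-phase algorithm has a strictly smaller PFS than EA on every instance, with fewer runs. The critical ratio therefore has order $K$.
3. For improvement under all monotone losses at once, including expected opportunity cost and good selection at every tolerance, we prove matching bounds of order $\sqrt K$.

Section 2 states the problem. Section 3 proves the impossibility results, and Section 4 presents and analyzes the algorithm. Section 5 concludes. Technical proofs are in the appendix.

## 2 Problem Formulation

Let $X_{ir}$ be the $r$th run of design $i\in\{1,\dots,K\}$. For $\rho\ge1$, let $\mathcal P_\rho$ be the class of instances that satisfy the following.

**Assumption 2.1.**

(i) $K\ge3$, and the means $\mu_i$ are not all equal.

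(ii) The $X_{ir}\sim\mathcal N(\mu_i,\sigma_i^2)$ are independent, and $0<\max_i\sigma_i^2\le\rho\min_i\sigma_i^2$.

An algorithm with budget $T$ takes at most $T$ runs sequentially and outputs a design $\hat b$. It may randomize and may know $\rho$. The algorithm $\mathrm{EA}_n$ runs each design $n$ times and outputs the one with the largest sample mean. We set $\mathrm{PFS}=\mathbb P(\mu_{\hat b}<\max_i\mu_i)$. A *top set* is a nonempty proper subset of the form $G=\{i:\mu_i\ge t\}$.

**Definition 2.1.** An algorithm $\mathcal A$ *dominates* $\mathrm{EA}_n$ on $\mathcal P_\rho$ if $\mathrm{PFS}_{\mathcal A}\le\mathrm{PFS}_{\mathrm{EA}_n}$ on every instance. It *stochastically dominates* $\mathrm{EA}_n$ if $\mathbb P_{\mathcal A}(\hat b\in G)\ge\mathbb P_{\mathrm{EA}_n}(\hat b\in G)$ for every instance and every top set $G$. We add *strictly* if all these inequalities are strict.

Stochastic domination means doing at least as well for every loss that is nonincreasing in $\mu_{\hat b}$.

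Selection probabilities are continuous in $\mu$. Hence an algorithm that dominates on instances with distinct means also dominates at ties, where it must select *each* best design at least as often as EA does. When all means are equal, it must reproduce the selection probabilities of EA exactly. These depend on the unknown variances, which is the main obstacle to constructing such an algorithm.

The usual LD comparison detects no obstacle for any finite $\rho$, as a short adaptation of [12] shows.

**Proposition 2.1.** For every $\rho<\infty$, there is an algorithm with budget $Kn$ whose PFS has a strictly larger LD rate than that of $\mathrm{EA}_n$ on every instance in $\mathcal P_\rho$ with a unique best design.

## 3 When Equal Allocation Cannot Be Improved

**Theorem 3.1.** Let $n\ge1$ and let $\mathcal A$ have budget $Kn$. Suppose that either

(i) $\rho\ge4(K-1)$ and $\mathcal A$ dominates $\mathrm{EA}_n$ on $\mathcal P_\rho$, or

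(ii) $\rho>\sqrt{K-2}$ and $\mathcal A$ stochastically dominates $\mathrm{EA}_n$ on $\mathcal P_\rho$.

Then, almost surely, $\mathcal A$ runs no design more than $n$ times and selects the same design as $\mathrm{EA}_n$.

To see the idea, suppose that the first $n$ runs of each design are near zero and all later runs are very negative. An algorithm that takes a later run has to shortchange some design. We then choose variances that make the extra runs uninformative and the omitted runs informative.

Formally, let $Q_x$ be the law under which the $X_{ir}$, $r\le Kn$, are independent normals with unit variance, with mean $0$ for $r\le n$ and mean $-x$ for $r>n$. These laws have the same null sets as every instance. Let $\Omega_{j,N}$ be the event that $\mathcal A$ stops with run counts $N=(N_1,\dots,N_K)$ and outputs $j$. The next lemma is a change of measure in the manner of [14].

**Lemma 3.1.** Let $\beta\in\{0,1\}$, and suppose that $Q_{\beta x}(\Omega_{j,N})$ is bounded away from zero along a sequence $x\to\infty$. Fix $m\in\mathbb R^K$ and the variances. Along this sequence, the instance with means $xm$ satisfies $\mathbb P_{\mathcal A}(\hat b=j)\ge e^{-Jx^2/2-O(x)}$, where
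$$J=\sum_i\frac{\min(N_i,n)\,m_i^2+(N_i-n)^+(m_i+\beta)^2}{\sigma_i^2}.$$

*Proof.* The event $\Omega_{j,N}$ depends only on the internal randomization and on the $X_{ir}$ with $r\le N_i$. Require in addition that these samples lie within a large constant of their $Q_{\beta x}$-means. The $Q_{\beta x}$-probability stays bounded away from zero. On this smaller event, the log-likelihood ratio of the instance to $Q_{\beta x}$ for these samples is $-Jx^2/2+O(x)$. ∎

*Proof of Theorem 3.1.* In Steps 1 and 2, design $j$ is the unique worst design. All other designs are tied for best, except in the instance used only under (ii). The hypothesis therefore gives $\mathbb P_{\mathcal A}(\hat b=j)\le\mathbb P_{\mathrm{EA}_n}(\hat b=j)$.

When all other means equal $\mu_j+g$, comparing design $j$ with their precision-weighted average gives
$$\mathbb P_{\mathrm{EA}_n}(\hat b=j)\le\exp\Big(-\frac{ng^2}{2(\sigma_j^2+1/W)}\Big),\qquad W=\sum_{i\ne j}\sigma_i^{-2}.\tag{3.1}$$

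*Step 1: the selected design has at least $n$ runs.* Suppose that $Q_0(\Omega_{j,N})>0$ with $N_j<n$. Put $p=N_j/(Kn)<1/K$. Take $\beta=0$, unit variances, $m_j=p-1$, and $m_i=p$ for $i\neq j$. Then
$$J\le Knp(1-p)<n(K-1)/K.$$
Lemma 3.1 and (3.1) give a contradiction as $x\to\infty$.

*Step 2: no design has more than $n$ runs.* Whether $\mathcal A$ ever requests an $(n+1)$th run is determined by its randomization and the first $n$ runs of each design. If this event has positive probability, it has the same positive probability under every $Q_x$. Some pair $(j,N)$ with $\max_iN_i>n$ then satisfies the hypothesis of Lemma 3.1 with $\beta=1$. By Step 1, $N_j\ge n$. Put
$$U=\{i:N_i<n\},\qquad D=\sum_{i\in U}(n-N_i),\qquad E=\sum_{i\ne j}(N_i-n)^+.$$
The budget constraint gives $D\ge\max(E,1)$. If $E>0$, then $|U|\le K-2$.

Under (i), take variance $1$ for design $j$, variance $|U|$ on $U$, and variance $4(K-1)$ elsewhere. With $y=|U|/(K-1)$, we have $W=1+(1-y)/4$. Take $m_j=-1$ and $m_i=1/W$ for $i\ne j$. Then
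$$J=n\Big(1+\frac1W\Big)-\frac{1}{|U|W^2}\Big[D-E\,y\Big(1+\frac{1-y}{8}\Big)^2\Big].$$
The bracket is positive. This is clear if $E=0$. Otherwise $y<1$, and the coefficient of $E$ is at most $ye^{(1-y)/4}<1$. Since (3.1) equals $\exp(-n(1+1/W)x^2/2)$, we have a contradiction.

Under (ii), let $l\in U$ have the largest deficit $D_l=n-N_l$. Then $\rho^2D_l>E$. Take variance $1$ for design $j$ and $\rho$ for all others. Take $m_j=-1$, $m_l=\rho$, and all other $m_i=0$. Then
$$J=n(1+\rho)-\rho D_l+E/\rho<n(1+\rho).$$
EA selects $j$ only if $j$ beats $l$, which has probability at most $\exp(-n(1+\rho)x^2/2)$. This is again a contradiction.

*Step 3: the selections agree.* By Step 2, the output of $\mathcal A$ is a randomized function of the data of $\mathrm{EA}_n$. We finish with the classical Bayes argument (see [15]). Take unit variances and let $\mu$ be a uniformly chosen standard basis vector. The design with the largest sample mean is almost surely the unique posterior mode. Any rule that differs from it with positive probability has a larger average PFS. ∎

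Steps 1 and 2 prove more than was stated. If $\rho\ge4(K-1)$ and an algorithm with budget $Kn$ runs some design more than $n$ times with positive probability, then $\mathrm{PFS}_{\mathcal A}/\mathrm{PFS}_{\mathrm{EA}_n}$ is unbounded on $\mathcal P_\rho$. This applies to OCBA-type algorithms even with the enlarged initial sample of [5].

## 4 Provably Improving Equal Allocation

### 4.1 The Mirror Algorithm

At a complete tie, the selection probabilities of EA do not depend on $n$. We therefore start from a slightly shorter EA and use the saved runs to reconsider its choice. The switches are arranged so that they cancel exactly between designs with equal means, whatever the variances.

Let $p(i,l)$ be the one-sided p-value of the paired $t$-test based on $\Delta$ fresh runs of each of designs $i$ and $l$. It is small when $l$ looks better than $i$. Pairing makes it exactly uniform when $\mu_i=\mu_l$ (see [16]). Put $\pi_k=1/(k(k-1))$ for $2\le k<K$ and $\pi_K=1/(K-1)$, so that $\sum_k\pi_k=1$.

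**Algorithm 1 (Mirror).** The inputs are $N_0\ge3$ and $\Delta\ge2$.

1. Run each design $N_0$ times and rank the sample means $Y_i$ in decreasing order. Let $i_1$ be the leader and $i_2$ the runner-up. Draw a rank from $\pi$, and let the challenger $i_c$ be the design with that rank.
2. For $i\in\{i_1,i_c\}$, take $\Delta$ more runs. Let $M_i$ be the mean of all $N_0+\Delta$ runs and $S^2_{i,3}$ the sample variance of the first three. Set
$$R_i^2=(Y_i-M_i)^2+2\Big(\frac1{N_0}-\frac1{N_0+\Delta}\Big)S_{i,3}^2,\qquad Y_i^*=2\max_{l\ne i}Y_l-Y_i .$$
Call $i$ *movable* if $|Y_i^*-M_i|\le R_i$.
3. Compute $p'=p(i_c,i_1)$ and $p''=p(i_1,i_2)$ from separate fresh runs.
4. Set $g=1$. If $i_c$ is movable and $1/2\le p'\le3/4$, toss a fair coin. On heads, output $i_c$ and stop. On tails, set $g=2$.
5. Let $k^*$ be the rank that $i_1$ would have with the value $Y^*_{i_1}$. If $i_1$ is movable and $p''\le g\pi_{k^*}/8$, output $i_2$. Otherwise output $i_1$.

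The algorithm uses $KN_0+6\Delta$ runs. Line 5 removes a poor leader, and line 4 compensates for its false alarms, in the spirit of detailed balance [17]. Doubling $g$ on tails makes up for skipping line 5 on heads.

**Theorem 4.1.** There is an absolute constant $c_0>0$ with the following properties.

(i) If $\rho\le c_0K$, there are $\varepsilon>0$ and $n_0$, depending only on $K$ and $\rho$, such that for every $n\ge n_0$, Algorithm 1 with suitable inputs uses at most $(1-\varepsilon)Kn$ runs and strictly dominates $\mathrm{EA}_n$ on $\mathcal P_\rho$.

(ii) If $\rho^2\le c_0K$, the same holds with strict stochastic domination.

The inputs depend only on $K$, $\rho$ and $n$.

### 4.2 Exact Balance

For the analysis, imagine that line 2 is performed for every design. Let $H_\theta$ be the distribution function of the p-value when the $t$-statistic has noncentrality $\theta$. For $p(j,i)$, the noncentrality is
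$$\theta_{ji}=(\mu_i-\mu_j)\sqrt{\Delta/(\sigma_i^2+\sigma_j^2)}.$$
For $0\le w\le1/2$ and $\alpha=\pi_k/8$, define
$$\psi(\theta,k,w)=(1-2w)H_\theta(\alpha)+wH_\theta(2\alpha)-4\alpha\big[H_\theta(3/4)-H_\theta(1/2)\big].$$

**Lemma 4.1.** Let $\theta\ge0$.

(i) $\psi(\theta,k,w)\ge0\ge\psi(-\theta,k,w)$.

(ii) $\psi(\theta,2,w)\ge\min(\theta,1)/120$.

(iii) There is $\Delta_0(K)$ such that, for $\Delta\ge\Delta_0$,
$$\psi(\theta,k,w)\ge1-w-4ke^{-\theta^2/8},\qquad H_{-\theta}(3/4)\le2e^{-\theta^2/8}.$$

From now on, $w$ is the probability of stopping at line 4, conditional on all the $(Y_l,M_l,R_l)$. Define the net flow
$$F_{ji}=\mathbb P(i_1=j,\ \text{line 5 outputs }i)-\mathbb P(i_1=i,\ \text{line 4 outputs }j).$$

**Lemma 4.2.** For $i\ne j$,
$$F_{ji}=\mathbb E\big[\mathbf 1\{i_1=j,\ i_2=i,\ j\text{ movable}\}\,\psi(\theta_{ji},k^*,w)\big].$$

*Proof.* Let $\Omega$ be the event in the indicator. Conditionally, heads and tails each occur with probability $w$, independently of $p''$. This accounts for the first two terms of $\psi$.

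For the last term, we use the independence of a normal sample mean from the residuals, which also drives [5, Lemma 4.1]. The variable $Y_j-M_j$ and two suitably scaled orthogonal contrasts of the first three runs form an isotropic normal vector in $\mathbb R^3$. This vector has length $R_j$ and is independent of $M_j$. By Archimedes' theorem, a coordinate of a uniform point on a sphere in $\mathbb R^3$ is uniform. Thus, given $(M_j,R_j)$ and the other designs, $Y_j$ is uniform on $[M_j-R_j,M_j+R_j]$.

The reflection $Y_j\mapsto Y_j^*$ preserves this measure on the set where $j$ is movable. Hence
$$\mathbb P(i_1=i,\ i_c=j,\ j\text{ movable})=\mathbb E[\mathbf 1_\Omega\,\pi_{k^*}].$$
Multiplying by $\frac12[H_{\theta_{ji}}(3/4)-H_{\theta_{ji}}(1/2)]$ gives the last term. ∎

By Lemma 4.1(i), every net flow points toward the better design. For a top set $G$, it follows that
$$\mathbb P(\hat b\in G)-\mathbb P(i_1\in G)=\sum_{i\in G,\,j\notin G}(F_{ji}-F_{ij})\ge\sum_{i\in G,\,j\notin G}F_{ji}.\tag{4.1}$$

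### 4.3 Finite-Budget Analysis

It remains to show that these flows exceed what EA gains from its last $n-N_0$ rounds. Both algorithms are invariant under a common shift and rescaling of the samples. We may therefore assume
$$\mu_j=-\delta_j,\qquad0=\delta_1\le\dots\le\delta_K,\qquad v_j:=\sigma_j^2/N_0\in[1,\rho].$$
Let $A$ be a large absolute constant, chosen in Lemma 4.4, and put
$$\tau=\Delta/N_0,\qquad\kappa=\tau/(2A\rho),\qquad\eta=\kappa^{1/4}.$$
Throughout, $\Delta\ge\Delta_0$ and $\kappa$ is small in terms of $K$ and $\rho$. In particular, $\tau\le1$. The positive constants $c$ and $C$ depend only on $K$ and $\rho$. All $o(\cdot)$ terms refer to $\kappa\to0$ and are uniform over instances.

Let $\phi_l$ and $\Phi_l$ be the density and distribution function of $Y_l$. Put $r_l=\phi_l/\Phi_l$ and $x^-=\max(-x,0)$. The function $r_l$ is decreasing, and the standard bounds on Mills' ratio give
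$$\frac{\mu_l-x}{v_l}\le r_l(x)\le1+x^-,\qquad\sup_{y\le x}\frac{\phi_l(y)}{\Phi_l(x)}\le r_l(x)+1.\tag{4.2}$$

Put $q_j=\mathbb P(i_1=j)$. For $u\ge0$, let
$$f_{ij}(u)=\int\phi_i(x)\phi_j(x+u)\prod_{l\ne i,j}\Phi_l(x)\,dx.$$
This is the density of the lead $Y_j-Y_i$ on the event $\{i_1=j,\ i_2=i\}$. Write $\mathbb P_u$ for conditioning on that event with lead $u$. Under $\mathbb P_u$, put $x=Y_i$, and set
$$\bar x_{ij}=\mathbb E_0x,\qquad L_{ij}=\bar x_{ij}-\mu_j.$$
A variable $x$ is *$v$-sub-Gaussian* if $\mathbb Ee^{t(x-\mathbb Ex)}\le e^{vt^2/2}$ for all real $t$.

**Lemma 4.3.** Let $\mu_i>\mu_j$.

(i) The function $f_{ij}$ is decreasing. Under $\mathbb P_u$, the variable $x$ is $v_j$-sub-Gaussian, with mean in $[\bar x_{ij}-u,\bar x_{ij}]$.

(ii) $\bar x_{ij}\le C$, $\ L_{ij}\ge\delta_j/(3\rho)$, and $f_{ij}(0)\le2q_j\,r_i(\bar x_{ij}-2\sqrt\rho)$.

(iii) $f_{1j}(u)\ge ce^{-C\kappa\delta_j^2}q_j$ for $0\le u\le2\kappa\delta_j$.

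(iv) For $0\le s\le\eta\delta_j$, the event $\Pi_j(s)=\{Y_j+s>\max_{l<j}Y_l\}$ has probability at most $Ce^{C\eta\delta_j^2}q_j$. Conditional on it, $x=Y_j+s$ satisfies
$$\mathbb E(2+x^-)^2\le C(1+\delta_j)^2,\qquad\mathbb P(Y_l\ge x-2\eta\delta_l)\le e^{-c\delta_l^2}\quad(l>j).$$
The moment bound also holds for $x=Y_j$ conditional on $i_1=j$.

The next lemma says that the flow from $j$ to $i$ is worth as much as overturning every lead up to $2\kappa d$.

**Lemma 4.4.** For a sufficiently large absolute constant $A$, the following holds. Suppose that $0<d\le\mu_i-\mu_j$ and
$$(\bar x_{ij}-\mu_i)^++L_{ij}/v_j\le3d/v_j+\kappa^{-1/3}.\tag{4.3}$$
Then
$$F_{ji}\ge\int_0^{2\kappa d}f_{ij}(u)\,du-\mathbb P(\mathcal D_{ij}).$$
Here $\mathcal D_{ij}$ is empty if $d<\kappa^{-1/2}/16$. Otherwise it is the event that $i_1=j$, $i_2=i$, $Y_j-Y_i\le3\kappa d$, and some design $b\ne j$ with $\mu_b<\mu_j+d/2$ is movable.

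*Proof of Theorem 4.1.* Put $\gamma=\sqrt{n/N_0}-1\ge0$. We show that, for $\kappa\le\kappa_0(K,\rho)$, Algorithm 1 selects from $G$ strictly more often than $\mathrm{EA}_n$ in two settings:

- **(I)** $G$ is the set of best designs and $\gamma\le\kappa$.
- **(II)** $G$ is any top set and $\gamma\le\kappa/(6\rho)$.

*Step 1: choice of widths.* For $i\in G$ and $j\notin G$, define $d_{ij}$ as follows.

- In setting (I), or if $\delta_j\le\kappa^{-1/4}$, put $d_{ij}=\mu_i-\mu_j$.
- Otherwise, put $d_{ij}=L_{ij}/2$ if $\bar x_{ij}-\mu_i\le L_{ij}/(2\rho)$, and $d_{ij}=0$ if not.

Every positive $d_{ij}$ satisfies the hypotheses of Lemma 4.4. In the first case this follows from $\bar x_{ij}\le C$. In the second, $\mu_i-\mu_j\ge L_{ij}/2$, and the left side of (4.3) is at most $d_{ij}/\rho+2d_{ij}/v_j\le 3d_{ij}/v_j$.

By Lemma 4.3(ii), $c\delta_j\le d_{1j}\le\delta_j$. Lemma 4.3(iii) then gives
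$$m_j:=\int_{\kappa d_{1j}}^{2\kappa d_{1j}}f_{1j}(u)\,du\ge c\kappa\delta_je^{-C\kappa\delta_j^2}q_j.\tag{4.4}$$
Let $m=\sum_{j\notin G}m_j>0$. This is the margin that will absorb all error terms. In particular,
$$Ce^{-c\delta_j^2}q_j=o(m)\qquad\text{if }j\notin G\text{ and }\delta_j\ge\kappa^{-1/4}.\tag{4.5}$$

*Step 2: a lower bound for Algorithm 1.* We claim that $\mathbb P(\mathcal D_{ij})=o(m)$. On this event, $\delta_j\ge\kappa^{-1/2}/16$ and $\delta_b>\delta_j/2$. Both $Y_b$ and $2Y_j-Y_b$ lie within $R_b$ of $M_b$, so $Y_j-Y_b\le R_b$.

The variable $R_b^2$ is a $\chi^2_3$ variable times a factor of at most $\rho\tau$. Hence
$$\mathbb P(R_b>\eta\delta_j/2)\le Ce^{-c\delta_j^2/\sqrt\kappa}.$$
Also $q_j\ge\mathbb P(Y_j>0>\max_{l\ne j}Y_l)\ge ce^{-C\delta_j^2}$, so this probability is $o(m)$ by (4.5). We may thus assume $Y_j-Y_b\le\eta\delta_j/2$.

Suppose that $b\notin G$, and let $l<l'$ be the indices $j$ and $b$ in increasing order. Then $\Pi_l(\eta\delta_l)$ occurs, and $Y_{l'}\ge x-2\eta\delta_{l'}$ for $x=Y_l+\eta\delta_l$. By Lemma 4.3(iv), this has probability at most $Ce^{-c\delta_l^2}q_l=o(m)$.

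Suppose that $b\in G$. Since $\delta_b>0$, we are in setting (II), and $\mu_b<\bar x_{ij}-3L_{ij}/4$. Under $\mathbb P_u$ and given $x$, the variable $Y_b$ has its normal law conditioned to lie below $x$. Removing this conditioning makes it stochastically larger. Lemma 4.3(i)–(ii) therefore gives
$$\mathbb P_u(Y_b\ge x-\eta\delta_j)\le e^{-c\delta_j^2}\qquad(u\le3\kappa\delta_j).$$
Since $\int f_{ij}\le q_j$, (4.5) applies again.

This proves the claim. By (4.1) and Lemma 4.4,
$$\mathbb P(\hat b\in G)\ge\mathbb P(i_1\in G)+\sum_{i\in G,\,j\notin G}\int_0^{2\kappa d_{ij}}f_{ij}-o(m).\tag{4.6}$$

*Step 3: an upper bound for EA.* The output of $\mathrm{EA}_n$ has the law of $\arg\max_l(Y_l+\gamma\mu_l)$. We bound the probability that this maximizer is some $i\in G$ while $i_1=j\notin G$. On that event, every design $l$ ranked above $i$ satisfies
$$0<Y_l-Y_i\le\gamma(\mu_i-\mu_l)\le\gamma\delta_l.\tag{4.7}$$

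First suppose that two designs $l<l'$ outside $G$ rank above $i$. By (4.7), $\Pi_l(\kappa\delta_l)$ occurs. With $x=Y_l+\kappa\delta_l$, we also have
$$x-2\kappa\delta_l\le Y_i\le x,\qquad|Y_{l'}-x|\le2\kappa\delta_{l'}.$$
Given $\Pi_l(\kappa\delta_l)$ and $x$, these two events are independent. By (4.2), the first has probability at most $2\kappa\delta_l(2+x^-)$. Averaged over $x$, the second has probability at most
$$\min\big(4\kappa\delta_{l'},e^{-c\delta_{l'}^2}\big)\le C\sqrt\kappa\,e^{-c\delta_l^2}.$$
By Cauchy–Schwarz and Lemma 4.3(iv), the total probability is at most $C\kappa^{5/4}\delta_le^{-c\delta_l^2}q_l$. This is $o(m)$ by (4.4).

Otherwise, $j$ is the only design outside $G$ that ranks above $i$. The runner-up $i'$ then lies in $G$, and the lead $u=Y_j-Y_{i'}$ is at most $\gamma(\mu_i-\mu_j)$. We check that $u\le\kappa d_{i'j}$, except on an event of probability $o(m)$.

- In setting (I), this is immediate.
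- In setting (II) with $\delta_j\le\kappa^{-1/4}$, it holds if $i'=i$. If $i'\ne i$, two designs lie within $\kappa\delta_j$ of the leader. By (4.2) and Lemma 4.3(iv), this has probability at most $C\kappa^2\delta_j^2(1+\delta_j)^2q_j=o(m)$.
- In setting (II) with $\delta_j>\kappa^{-1/4}$ and $d_{i'j}>0$, Lemma 4.3(ii) gives $u\le\kappa\delta_j/(6\rho)\le\kappa d_{i'j}$.
- If $d_{i'j}=0$, then $\bar x_{i'j}-\mu_{i'}\ge c\delta_j$. By Lemma 4.3(i)–(ii), this case has probability at most $\kappa\delta_jf_{i'j}(0)\le Ce^{-c\delta_j^2}q_j=o(m)$.

Consequently,
$$\mathbb P_{\mathrm{EA}_n}(\hat b\in G)\le\mathbb P(i_1\in G)+\sum_{i\in G,\,j\notin G}\int_0^{\kappa d_{ij}}f_{ij}+o(m).$$
Subtracting this from (4.6) leaves at least $(1-o(1))m>0$.

*Step 4: the budget.* Take $c_0=1/(42A)$. Put $B=A\rho$ for part (i) and $B=6A\rho^2$ for part (ii), so that $K\ge7B$. With $\tau_0=\min(1,2A\rho\kappa_0)$, choose
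$$\Delta=\lfloor\tau_0n/2\rfloor,\qquad N_0=n-\lfloor\Delta/B\rfloor.$$
For large $n$ we have $\Delta\ge\Delta_0$ and $\tau\le\tau_0$. Moreover, $\gamma\le\tau/(2B)=A\rho\kappa/B$, as the respective setting requires. Finally,
$$KN_0+6\Delta\le Kn-\Delta+K\le\Big(1-\frac{\tau_0}{4K}\Big)Kn$$
for large $n$. ∎

## 5 Conclusion and Future Work

With unknown variances, whether equal allocation can be improved on every instance depends on how unequal the variances may be. The critical ratio has order $K$ for the PFS and order $\sqrt K$ for all monotone losses together. Three questions remain.

1. **Constants and small $K$.** Our bounds match only in order. The constant $c_0$ from the proof is very small, and Theorem 4.1 says nothing when $K<1/c_0$.
2. **Size of the saving.** We have not made $\varepsilon$ or $n_0$ explicit, and we make no claim about the practical efficiency of Algorithm 1.
3. **Expected opportunity cost alone.** Theorem 4.1(ii) improves this loss when $\rho^2\le c_0K$. The proof of Theorem 3.1(i) uses only instances with two distinct mean values, so it rules out improvement when $\rho\ge4(K-1)$. The critical order between these two is open.

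## Appendix: Remaining Proofs

*Proof of Proposition 2.1.* Run each design $\lfloor(1-\epsilon)n\rfloor$ times and drop the one with the lowest sample mean. Share the remaining runs equally, and select the survivor with the largest overall mean.

Let design 1 be best, and put $z=\min_{j\ne1}(\mu_1-\mu_j)/\sqrt{\sigma_1^2+\sigma_j^2}$. Measured in $n$, the rate of EA is $z^2/2$. A false selection in the final comparison has rate at least $(1+\epsilon/(K-1))z^2/2$.

To be dropped, design 1 must lose to both designs 2 and 3. The two differences have correlation at most $r=\rho/(1+\rho)$. A tail bound for the sum of the standardized differences gives rate at least $(1-\epsilon)z^2/(1+r)$. This exceeds $z^2/2$ whenever $0<\epsilon<(1-r)/2$. ∎

*Proof of Lemma 4.1.* Write the $t$-statistic as $(Z+\theta)/S$. Here $Z$ is standard normal, $\nu S^2\sim\chi^2_\nu$ is independent of $Z$, and $\nu=\Delta-1$. Let $t_a$ be the upper $a$-quantile of the central $t$ distribution, and let $\Phi$ be the standard normal distribution function.

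(i) The likelihood ratio of the noncentral to the central $t$ distribution is monotone [18]. So $H_\theta$ is concave for $\theta\ge0$. Since $2\alpha\le1/8$,
$$\frac{H_\theta(\alpha)}{\alpha}\ge\frac{H_\theta(2\alpha)}{2\alpha}\ge4\big[H_\theta(3/4)-H_\theta(1/2)\big].$$
This gives $\psi\ge0$. For $-\theta$, the function is convex and the inequalities reverse.

(ii) On the negative half-line, the density of $Z+\theta$ is at most that of $Z$. Hence $H_\theta(3/4)-H_\theta(1/2)\le1/4$. With $\alpha=1/16$, concavity gives
$$2\psi\ge H_\theta(1/8)-\tfrac18=\mathbb E\big[\Phi(\theta-t_{1/8}S)-\Phi(-t_{1/8}S)\big].$$
The variable $\Phi(-t_{1/8}S)$ has mean $1/8$ and is at most $1/2$. It is therefore at least $1/16$ with probability at least $1/7$. On that event $t_{1/8}S\le1.54$, and the difference inside the expectation is at least $0.12\min(\theta,1)$.

(iii) For large $\nu$, we have $t_a^2\le\min(\nu,2\log(1/a))$ for all $a\in[1/(8K^2),1/4]$. Then $t_aS-Z$ is a $\sqrt2$-Lipschitz function of independent standard normals, with mean at most $t_a$. Such a function exceeds its mean by $y\ge0$ with probability at most $e^{-y^2/4}$ [19, Theorem 5.6]. Therefore
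$$1-H_\theta(a)\le e^{-((\theta-t_a)^+)^2/4}\le e^{t_a^2/4-\theta^2/8}\le a^{-1/2}e^{-\theta^2/8}.$$
The first claim follows from $\psi\ge H_\theta(\alpha)-w-\Phi(-\theta)/4$ and $\alpha\ge1/(8k^2)$. The second follows from $H_{-\theta}(3/4)=1-H_\theta(1/4)$. ∎

*Proof of Lemma 4.3.* Each conditional density of $x$ in the statement is proportional to
$$\prod_{l\in\mathcal J}\phi_l(x+s_l)\prod_{l\in\mathcal B}\Phi_l(x),$$
where $j\in\mathcal J$ and $s_l\ge\mu_l$. Its negative logarithm has second derivative at least $1/v_j$. By the Brascamp–Lieb inequality [20], any density with this property has variance at most $v_j$. The same holds for its exponential tilts, so $x$ is $v_j$-sub-Gaussian.

Integration by parts gives
$$\sum_{l\in\mathcal J}\frac{\mathbb Ex+s_l-\mu_l}{v_l}=\sum_{l\in\mathcal B}\mathbb E\,r_l(x).\tag{A.1}$$
If $\mathbb Ex>0$, the left side is at least $\mathbb Ex/\rho$, and by (4.2) the right side is at most $K(1+\sqrt\rho)$. Thus $\mathbb Ex\le C$ in all cases.

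(i) Put $\lambda(u)=-f_{ij}'(u)/f_{ij}(u)=(\mathbb E_ux+u-\mu_j)/v_j$. Differentiation gives
$$\frac{d}{du}\mathbb E_ux=-\mathrm{Var}_u(x)/v_j\in[-1,0].$$
Combining this with the nonnegativity of (A.1), we obtain
$$0\le\lambda'(u)\le\frac1{v_j},\qquad\lambda(0)\ge\frac{\mu_i-\mu_j}{v_i+v_j}>0.\tag{A.2}$$
These facts prove (i).

(ii) For $i=1$, the bound on $L_{ij}$ follows from (A.2). For $i\ne1$, keep only the term $r_1(x)\ge-x/v_1$ on the right of (A.1). This gives
$$L_{ij}(1/v_i+1/v_j)\ge(\delta_j-L_{ij})/v_1,$$
and hence $L_{ij}\ge\delta_j/(3\rho)$.

Next, $f_{ij}(0)=\int r_i\,\phi_j\prod_{l\ne j}\Phi_l$. By Chebyshev's inequality, at least three quarters of this integral comes from $x\ge\bar x_{ij}-2\sqrt\rho$. Since $r_i$ is decreasing, the last bound follows.

(iii) Given $i_1=j$, we have $Y_j\le C$ with probability at least $3/4$. Therefore
$$f_{1j}(0)=q_j\,\mathbb E[r_1(Y_j)\mid i_1=j]\ge cq_j.$$
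Now integrate $\lambda(u)\le C+\delta_j+u$.

(iv) Under either conditioning, (A.1) and $r_1(x)\ge-x/v_1$ give $\mathbb Ex\ge-(1-\frac1{2\rho})\delta_j$. This proves the moment bounds.

Given $\Pi_j(s)$, the $Y_l$ with $l>j$ keep their laws and are independent of $x$. Thus $Y_l-x$ is $2\rho$-sub-Gaussian with mean at most $-\delta_l/(2\rho)$, which proves the tail bound.

With probability at least $3/4$, we have $x\ge\mu_j-2\sqrt\rho$. Each of these $Y_l$ is then below $x$ with probability at least $\Phi(-2\sqrt\rho)$. Hence $q_j\ge c\,\mathbb P(\Pi_j(0))$. Finally, integrate
$$\frac{d}{ds}\log\mathbb P(\Pi_j(s))=\frac{\mathbb Ex-s-\mu_j}{v_j}\le C+\delta_j.\qquad∎$$

*Proof of Lemma 4.4.* Write $f=f_{ij}$ and $s=d\sqrt{\kappa/v_j}$. Since $v_i+v_j\le2\rho v_j$, we have $\theta_{ji}\ge\sqrt A\,s$. By Lemma 4.2,
$$F_{ji}=\int_0^\infty\chi(u)f(u)\,du,\qquad\chi(u)=\mathbb E_u\big[\mathbf 1\{j\text{ movable}\}\,\psi(\theta_{ji},k^*,w)\big]\ge0.$$

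*Movability.* Design $j$ is movable whenever $M_j\le x$, because then $2M_j-Y_j\le Y_j^*\le Y_j$. The condition $M_j\le x$ is equivalent to
$$(1+\tau)u\le V:=\tau(x+u-\mu_j)+\sqrt{\tau v_j}\,Z,$$
where $Z$ is standard normal and independent of $x$. By (A.2),
$$\mathbb E_uV=\tau v_j\lambda(u)\ge A\kappa d.$$
The variable $V$ is $2\tau v_j$-sub-Gaussian. Also, $(V-\mathbb E_uV)/\sqrt{\tau v_j}$ differs from $Z$ by a centered variable of variance at most $\tau$. Consequently, for $A\ge400$ and small $\kappa$,
$$\mathbb P_u(j\text{ movable})\ge\Phi(-0.1)-o(1)\ge0.4\quad\text{if }u\le\max(\sqrt{\kappa v_j},32\kappa d).\tag{A.3}$$

*Rank.* The number $k^*-2$ counts the other designs in $(x-u,x)$. By (4.2), (A.1), Lemma 4.3(i) and (4.3),
$$\max\Big\{\mathbb E_u(k^*-2),\ \log\frac{f(0)}{f(u)}\Big\}\le u\Big(\frac{3d+u}{v_j}+\kappa^{-1/3}+K\Big).\tag{A.4}$$

*Case 1: $s\le1/2000$.* For $u\le\sqrt{\kappa v_j}$, the right side of (A.4) is at most $3s+o(1)\le0.1$. Thus $f(u)\ge f(0)/2$. By (A.3), design $j$ is movable with $k^*=2$ with probability at least $1/4$. If $A\ge2000^2$, Lemma 4.1(ii) gives
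$$F_{ji}\ge\sqrt{\kappa v_j}\,f(0)\,\frac{\min(\sqrt A\,s,1)}{960}\ge2\kappa d\,f(0).$$
This suffices because $f$ is decreasing.

For the other two cases, assume $s>1/2000$ and put $\ell=\kappa d\lambda(0)$. For $u\le32\kappa d$ and small $\kappa$, (4.3), (A.4) and (A.2) give, respectively,
$$\ell\le4s^2,\qquad\mathbb E_uk^*\le2+100s^2,\qquad\lambda(u)\le\tfrac43\lambda(0).$$

*Case 2: $\ell\le1/64$.* For $u\le32\kappa d$, we have $f(u)\ge e^{-2/3}f(0)\ge f(0)/2$. By (A.3), Lemma 4.1(iii) and $w\le1/2$,
$$\chi(u)\ge0.2-4(2+100s^2)e^{-As^2/8}\ge\tfrac18$$
once $A$ exceeds an absolute constant. Again $F_{ji}\ge2\kappa d\,f(0)$.

*Case 3: $\ell>1/64$.* Here $s>1/16$, so $d\ge\kappa^{-1/2}/16$. Let $u\le3\kappa d$. Then $(1+\tau)u\le\mathbb E_uV/2$, and the sub-Gaussian bound gives
$$\mathbb P_u(j\text{ not movable})\le e^{-\tau v_j\lambda(u)^2/16}\le e^{-A\ell/16}.$$
Outside $\mathcal D_{ij}$, every movable challenger $b$ has $\theta_{bj}\le-\sqrt A\,s/2$. Lemma 4.1(iii) then gives $w\le e^{-As^2/32}$. Hence
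$$1-\chi(u)\le e^{-A\ell/16}+4(2+100s^2)e^{-As^2/8}+e^{-As^2/32}+\mathbb P_u(\mathcal D_{ij}).$$
Since $4s^2\ge\ell>1/64$, the first three terms sum to at most $e^{-4\ell}/3$ once $A$ exceeds an absolute constant. Also $f(u)\le e^{4\ell}f(3\kappa d)$. Therefore
$$F_{ji}\ge\int_0^{3\kappa d}f-\kappa d\,f(3\kappa d)-\mathbb P(\mathcal D_{ij})\ge\int_0^{2\kappa d}f-\mathbb P(\mathcal D_{ij}).\qquad∎$$
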